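\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\EBIC}{EBIC}

\title{Interaction Selection in Linear Time for Logistic Regression with\\ Correlated Predictors, Growing Sparsity and Weak Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stepwise procedure SODA of Li and Liu selects main and interaction effects in logistic regression at a cost linear in the number $p$ of predictors. Its consistency theorem requires a bounded number of relevant predictors, coefficients bounded away from zero, and stepwise detectability of every relevant predictor. We propose Curvature-Oriented Linear-time Addition (COLA), which lifts all three restrictions for a binary response and normal predictors with unknown covariance. With at most $q$ relevant predictors and coefficients of size at least $\theta$, COLA recovers the exact set of terms from $q^3\theta^{-4}\log p$ observations, and its search takes $npq^2$ operations, both up to powers of $\log n$. The exponent of $\theta$ cannot be improved by statistical query algorithms of nearly linear cost. Only an initial signal is needed, and we determine exactly which models have none. They form an explicit algebraic set, on which the intercept and all main effects vanish and order $p^2$ queries are necessary.
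\end{abstract}

\section{Introduction}

Interactions often carry much of the information in a classification problem, but $p$ predictors generate about $p^2/2$ of them. \citet{LL} proposed SODA to avoid examining every pair. It adds one predictor at a time, together with its square and its products with the predictors already chosen, and then deletes single terms. Their Theorems 3 and 4 give selection consistency when $p$ is polynomial in $n$, the true model has bounded size and fixed signal strength, and all relevant predictors are \emph{stepwise detectable}. The last condition says that, at every stage, some missing predictor has a coefficient bounded away from zero in the enlarged working model. The authors identify it as a main limitation of their method.

The condition fails in simple cases. Take independent standard normal predictors and the log-odds
\begin{equation}\label{toy}
f(X)=X_1+\theta X_2X_3 .
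\end{equation}
The law of the data is unchanged by $(X_2,X_3)\mapsto(-X_2,-X_3)$ and by $(X_1,X_3,Y)\mapsto(-X_1,-X_3,1-Y)$. In a working model that contains $X_2$ but not $X_3$, these symmetries force the population coefficients of $X_2$, $X_2X_i$ and $X_2^2$ to be zero. The same holds with $X_2$ and $X_3$ exchanged, so neither is stepwise detectable. Yet $X_2$ leaves a trace. A large value of $|X_2|$ spreads out the log-odds, which raises the success probability where the logistic curve is convex and lowers it where the curve is concave. The two effects cancel on average, but each has order $\theta^2$ within a slice of $X_1$.

Several lines of work address related problems. Selection theory for growing generalized linear models \citep{LCM} can be applied to all $O(p^2)$ terms, and the innovated screening of \citet{FKLZ} estimates $p\times p$ precision matrices. \citet{TMS} and \citet{YSS} obtain subquadratic costs. Linear cost is available under heredity \citep{HZ}, or for a continuous response by correlating $X_j^2$ with $Y^2$ \citep{FKLL}; the latter correlation is zero in (\ref{toy}). Model-free forward selection \citep{AC} assumes a fixed gain at every step, which is again a detectability condition. The closest work is that of \citet{SKDS}, who observed that a nonlinear link can expose interacting variables to one-variable tests. They consider independent predictors with finite support, and their guarantee for the logistic link concerns biased binary predictors and generic coefficients, with no explicit sample size. \citet{JMS} express the query complexity of a fixed sparse model with independent predictors through its leap exponent, which then has to be determined for the model at hand.

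We propose COLA and prove that the trace seen in (\ref{toy}) is always present for normal predictors, however they are correlated and however many are relevant. If the selected predictors interact with the missing ones, an exact identity shows that a first-order statistic cannot cancel. If they do not, the log-odds splits into independent parts, and a sliced curvature statistic is at least of order $\theta^2$. The constants in both bounds are free of the dimension and of the sparsity. Table~\ref{tab} compares the guarantees. When SODA's forward set is also passed to our backward stage, the combined procedure is consistent under the conditions in either column.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
 & SODA & COLA\\ \hline
Predictors & sub-exponential terms & normal, unknown covariance\\
Detectability & at every step & an initial signal only\\
Relevant predictors & bounded & up to $n^{1/5}$\\
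Smallest coefficient & constant & down to $n^{-1/4}$\\
Dimension & $\log p=O(\log n)$ & up to $\log p\approx n$\\ \hline
\end{tabular}
\caption{Conditions for a binary response. The last three entries for COLA are the separate extremes of condition (A3) below, up to powers of $\log n$.}\label{tab}
\end{table}

Section 2 describes the procedure. Section 3 states its properties and the lower bounds, and Section 4 discusses what remains open. All proofs are in the Supplemental Materials that follow.

\section{Variable and Interaction Selection for a Binary Response}

\subsection{The model and the selection criterion}

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\{0,1\}$, where
\[
\Pr(Y=1\mid X)=\sigma(f(X)),\qquad \sigma(t)=\frac1{1+e^{-t}},\qquad f(x)=\alpha+\beta^Tx+x^TAx,
\]
and $A$ is symmetric. A \emph{term} is a monomial $X_j$ or $X_iX_j$ with $i\le j$. Let $\cA$ be the set of terms with nonzero coefficients, and let $\cP$ be the set of predictors appearing in them. We write $\Pn$ for the sample average, and put $X_0\equiv1$ and $L=\log(np)$. The procedure takes as input an upper bound $q$ on $|\cP|$.

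For a set of terms $\cS$, let $\hat l_n(\cS)$ be the supremum of the log-likelihood over the model with an intercept and the terms in $\cS$. We use the extended BIC \citep{CC} in the form
\[
\EBIC(\cS)=-2\hat l_n(\cS)+\lambda|\cS| .
\]

\subsection{COLA: expansion, curvature search and backward elimination}

The procedure has tuning parameters $m,\tau,d$ and $\lambda$, specified in Section 2.3, and two building blocks.

\emph{Expansion.} If $X\sim N(0,\Sigma)$, Gaussian integration by parts shows that the linear regression of $(Y-\E Y)X_a$ on $X$ has coefficient vector
\begin{equation}\label{gamma}
\gamma^a=\Sigma^{-1}\E[(Y-\E Y)X_aX]=\E[\sigma'(f)X_a\nabla f],\qquad a=0,\dots,p .
\end{equation}
This is the identity behind principal Hessian directions \citep{Li}. Each $\gamma^a$ is supported on $\cP$, even when $a\notin\cP$. We estimate it by $\hat\gamma^a$, obtained from $\min(m,p)$ steps of orthogonal matching pursuit with response $(Y-\Pn Y)X_a$. Each step adds the predictor with the largest absolute inner product with the residual and refits by least squares.

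To \emph{expand} a set $\cC$ of predictors, we repeatedly add any $j\notin\cC$ such that $|\hat\gamma^a_j|>\tau$ for some $a\in\cC\cup\{0\}$. When no such $j$ is left, $\cC$ is called \emph{closed}.

\emph{Curvature.} Given $\cC$, let $\hat\Gamma$ be the matrix with columns $\hat\gamma^a$, $a\in\cC\cup\{0\}$, with its rows outside $\cC$ set to zero. Let $v_1,v_2,\dots$ be its $\min(d,\operatorname{rank}\hat\Gamma)$ leading left singular vectors. Slice each $v_l^TX$ at the multiples of $1/d$ in $[-d,d]$. This gives at most $(2d^2+2)^d$ cells $E$. For $j\notin\cC$, let $\hat Z_j$ be the least squares residual of $X_j$ on $X_\cC$, and put
\begin{equation}\label{T}
\hat T_j=\sum_E\Big|\Pn\big[Y1_E(\hat Z_j^2-\Pn\hat Z_j^2)\big]\Big| .
\end{equation}

COLA runs in three stages.
\begin{enumerate}
\item \textbf{Preliminary selection.} Let $j_0$ maximize $\sup_x|\Pn[(Y-\Pn Y)1\{X_j\le x\}]|$, as in the Kolmogorov filter of \citet{MZ}. Set $\cC=\{j_0\}$ and expand it.
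\item \textbf{Forward addition.} Repeat $q$ times: add the predictor $j\notin\cC$ with the largest $\hat T_j$, and expand $\cC$. Stages 1 and 2 halt as soon as $|\cC|=\min(2q+1,p)$. Call the final set $\hat\cC$.
\item \textbf{Backward elimination.} Start from all terms formed by $\hat\cC$. Delete one term at a time, each time keeping $\hat l_n$ as large as possible, until no term is left. Return the visited set $\hat\cS$ with the smallest EBIC.
\end{enumerate}
The \emph{combined procedure} also runs the forward stages of SODA. If their set of predictors $\tilde\cC_F$ has at most $q$ elements, a second backward path is started from it, and the EBIC is minimized over both paths.

\subsection{Implementation issues: tuning parameters and cost}

We take
\[
m=\lceil q\log^2n\rceil,\qquad \tau=\Big(\frac{qL\log^3n}{n}\Big)^{1/2},\qquad \lambda=q^2L\log n,
\]
and any integers $d\to\infty$ with $d=O(\log\log\log n)$. None of these depends on $\Sigma$ or on the signal strength.

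A vector $\hat\gamma^a$ is computed only for $a\in\hat\cC\cup\{0\}$, at cost $O(npm)$. One round of (\ref{T}) costs $O(npq)$. Stages 1 and 2 therefore take $O(npq^2\log^2n)$ operations, and no $p\times p$ matrix is formed. Stage 3 consists of $O(q^4)$ logistic fits with $O(q^2)$ terms each, whatever the value of $p$.

\section{Theoretical Properties of COLA}

Let $M\ge1$ and $\varepsilon>0$ be constants. Everything else may depend on $n$.
\begin{enumerate}
\item[\textbf{(A1)}] $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.
\item[\textbf{(A2)}] $\E f(X)^2\le M^2$, and every term in $\cA$ has a coefficient of absolute value at least $\theta\in(0,1]$.
\item[\textbf{(A3)}] $|\cP|\le q$ and $q^3\log(np)\log^3n=o(n\theta^4)$.
\item[\textbf{(A4)}] Either $\sum_j\beta_j^2\ge\varepsilon^2$, or $\max_j\sup_x|\Cov(Y,1\{X_j\le x\})|\ge\varepsilon$.
\end{enumerate}
Condition (A4) supplies the initial signal. It may come from many weak main effects together, or from one predictor of any kind. It places no restriction on how the other relevant predictors enter the model.

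\begin{thm}[\textbf{Screening without stepwise detectability}]\label{forward}
Under (A1)--(A4), $\Pr(\cP\subseteq\hat\cC)\to1$.
\end{thm}

To state the next theorem we recall the conditions of \citet{LL}: (C1) $p$ is bounded by a fixed power of $n$ and $|\cP|$ is bounded; (C2) the nonzero coefficients are bounded above and away from zero; (C3) the centered terms are uniformly sub-exponential; (C4) the eigenvalues of the covariance matrix of the terms are bounded above and away from zero. Their Theorem 3 states that under these conditions and stepwise detectability (their Definition 1), $\Pr(\cP\subseteq\tilde\cC_F,\ |\tilde\cC_F|\le Q)\to1$ for a constant $Q$. We use that theorem only in part (b).

\begin{thm}[\textbf{Selection consistency}]\label{main}
(a) Under (A1)--(A4), $\Pr(\hat\cS=\cA)\to1$ for COLA and for the combined procedure.

(b) With $q=\lceil\log n\rceil$, the combined procedure also satisfies $\Pr(\hat\cS=\cA)\to1$ if (C1)--(C4) hold, $\cP$ is stepwise detectable and $\E f(X)$ is bounded.
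\end{thm}

The bound on $\E f(X)$ in (b) only prevents one of the two classes from vanishing.

We next determine when there is no initial signal at all.

\begin{thm}[\textbf{Models with no initial signal}]\label{exc}
Let $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and let $f$ be nonconstant. Then $Y$ is independent of each single $X_j$ if and only if $\alpha=0$, $\beta=0$, and for every odd $k$,
\begin{equation}\label{odd}
\tr\{(A\Sigma)^k\}=0\qquad\text{and}\qquad\{\Sigma(A\Sigma)^k\}_{jj}=0\ \text{ for all } j .
\end{equation}
\end{thm}

For example, if $\Sigma=I$ and $A$ has nonnegative entries, (\ref{odd}) says that the interaction graph is bipartite. Thus $X_1X_2$ is exceptional, whereas $1+X_1X_2$ and $X_1X_2+X_2X_3+X_1X_3$ are not. In the regime of bounded size and fixed signals we obtain the following.

\begin{cor}\label{cor}
Assume (A1) and (A2), with $\theta$ and $q\ge|\cP|\ge1$ fixed and $\log p=o(n/\log^3n)$. Suppose that $(\alpha,\beta_\cP,A_{\cP\cP},\Sigma_{\cP\cP})$ stays bounded away from the set described in Theorem~\ref{exc}. Then COLA is selection consistent. In particular, it suffices that the model has one main effect, or an intercept bounded away from zero.
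\end{cor}

Stepwise and screening methods read the data through sample averages. The statistical query model \citep{Ke} idealizes this. An algorithm adaptively submits functions $\psi$ of one observation with $|\psi|\le1$, and receives $\E\psi$ up to an adversarial error called the tolerance. A sample of size $n$ corresponds to tolerance of order $n^{-1/2}$.

\begin{thm}[\textbf{Limits of linear-cost search}]\label{lower}
Consider an algorithm that makes $R$ queries.

(a) Let $X\sim N(0,I_p)$ and $f=X_1+\theta X_iX_j$, where $\theta\le1$ and the pair $2\le i<j\le p$ is uniformly random. At tolerance $\theta^2$, the answers can be chosen so that the algorithm finds the pair with probability at most $\{1+R/(3\theta^2)\}/\binom{p-1}2$.

(b) Let $(Z_1,\dots,Z_r,V)$ have a fixed law with a density relative to the product of its $r+1$ marginals. Suppose that each $Z_i$ is standard normal and, taken alone, independent of $V$. An observation consists of $V$ and $r$ blocks of $N$ predictors. The variable $Z_i$ occupies an unknown, uniformly chosen position in block $i$, and the other predictors are independent standard normal noise. For every fixed tolerance there is a constant $K$ such that, for a suitable choice of answers, an output of $k$ predictors contains $Z_1$ with probability at most $KR/N^2+k/N$.
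\end{thm}

The models in (a) satisfy (A1), (A2) and (A4). When $n\le\theta^{-4}$ they require order $\theta^2p^2$ queries, which is superlinear if $\theta\gg p^{-1/2}$ and is $p^{2-o(1)}$ if $\theta=p^{-o(1)}$. In this sense the factor $\theta^{-4}$ in (A3) is sharp. It is the price of linear cost, since exhaustive search needs only $n\gg\theta^{-2}L$.

Part (b) explains our three structural assumptions.
\begin{itemize}
\item \emph{An initial signal is needed.} With $V=Y$, every model in Theorem~\ref{exc}, after standardization and embedding among noise predictors, requires order $p^2$ queries.
\item \emph{(A1) cannot be replaced by (C3) and (C4).} Let $Y$ be a fair coin. Given $Y$, let $X_1\sim N(Y-\frac12,1)$, and independently let $Z_1,Z_2$ be jointly standard normal with correlation $Y-\frac12$. The log-odds is $X_1+\frac43Z_1Z_2$, and (b) applies with $V=(Y,X_1)$.
\item \emph{The result does not extend to arbitrarily many classes.} Two conditionally independent labels with log-odds $X_1$ and $Z_1Z_2$, on independent standard normal predictors, form a four-class logistic model. Again (b) applies with $V=(Y,X_1)$.
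\end{itemize}

\section{Concluding Remarks}

For a binary response and normal predictors, interaction selection at a cost linear in $p$ needs only an initial signal and a sample size polynomial in the sparsity, with the sharp dependence $\theta^{-4}$ on the smallest coefficient.

Several limitations remain. We do not claim that the factor $q^3$ is optimal. One constant, in Lemma~\ref{curv}, comes from a compactness argument and is not explicit, and we have not studied COLA numerically. For non-normal predictors we retain the guarantee of SODA but do not improve it. Finally, Theorem~\ref{lower} concerns statistical queries only. Algorithms that manipulate individual observations can be subquadratic in related problems \citep{Va}.

\appendix
\section{Supplemental Materials: Proofs}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_k$ for the $L^k$ norm. Constants in $\lesssim$ depend only on $M$ and $\varepsilon$, and $o(\cdot)$ terms are uniform over the sets considered. The first three derivatives of $\sigma$ are bounded by $1/4$. Condition (A3) says that $q\tau=o(\theta^2)$. Under (A1), a quadratic polynomial $h$ whose terms have coefficient vector $c_h$ satisfies
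\begin{equation}\label{var}
\Var h(X)\ge|c_h|^2/M^2,\qquad \E|\nabla h(X)|^2\le2M\Var h(X).
\end{equation}

\subsection{Uniform estimation}

For $j\notin\cC$ let $Z_j=X_j-\E[X_j\mid X_\cC]$. For a given system of cells let $T_j=\sum_E|\E[Y1_E(Z_j^2-\E Z_j^2)]|$.

\begin{lem}\label{est}
Under (A1)--(A3), the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] $|\hat\gamma^a-\gamma^a|\le\tau$ for all $a$.
\item[(ii)] $|\hat T_j-T_j|\le\tau$ for all $|\cC|\le2q+1$, all $j\notin\cC$, and all choices of at most $d$ slicing directions supported on $\cC$.
\item[(iii)] The covariances in Stage 1 are estimated with uniform error $o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the standard bounds for Gaussian sample covariances, sub-exponential sums and VC classes \citep{Ve}. Let $\hat\Sigma=\Pn XX^T$. By a union bound, with probability tending to one every principal submatrix of $\hat\Sigma-\Sigma$ of size $k\le m+2q+2$ has norm $\lesssim\sqrt{kL/n}=o(1)$. The corresponding submatrices of $\hat\Sigma$ then have eigenvalues in $[1/(2M),2M]$.

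(i) The argument follows \citet{SSZ}. Let $R(\gamma)=\Pn\{(Y-\Pn Y)X_a-\gamma^TX\}^2$. Since $|\gamma^a|\lesssim1$, Bernstein's inequality gives $|\nabla R(\gamma^a)|_\infty\lesssim\sqrt{L/n}$ for all $a$.

Let $\gamma$ be the current iterate, $g=\nabla R(\gamma)$ and $h=\gamma^a-\gamma$. As $g$ vanishes on the support of $\gamma$,
\[
R(\gamma)-R(\gamma^a)\le|g|_\infty\sqrt q\,|h|-\frac{|h|^2}{2M}\le\frac{Mq}2|g|_\infty^2 .
\]
The next step lowers $R$ by at least $|g|_\infty^2/(8M)$. A positive gap therefore contracts by the factor $1-1/(4M^2q)$ at each step, and $R(\hat\gamma^a)-R(\gamma^a)\le1/n$ for large $n$. (If $p\le m$, the final gap is nonpositive.) Expanding $R$ around $\gamma^a$ now gives $|\hat\gamma^a-\gamma^a|\lesssim\sqrt{(m+q)L/n}=o(\tau)$.

(ii) Put $\delta=\sqrt{qL/n}$. The covariance bound shows that the coefficients of $X_j$ on $X_\cC$ are estimated within $O(\delta)$. Hence $\Pn|\hat Z_j^2-Z_j^2|\lesssim\delta$ and $|\Pn Z_j^2-\E Z_j^2|\lesssim\delta$.

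For fixed $\cC$ and $j$, the events $E\cap\{Z_j^2>s\}$ are Boolean combinations of $2d+2$ half-spaces in at most $2q+2$ coordinates. They form a class of VC dimension $O(d^2q)$. After a union bound over $\cC$ and $j$, their probabilities, with or without intersection with $\{Y=1\}$, are estimated within $O(d\delta)$. The same holds when $E$ is the whole space.

Let $s_0=8M\log n$. Integrating over $s\in[0,s_0]$ shows that the means of $Y1_E\min(Z_j^2,s_0)$ and of $\min(Z_j^2,s_0)$ are estimated within $O(d\delta\log n)$. Moreover $\E(Z_j^2-s_0)_+\lesssim1/n$, so
\[
\Pn(Z_j^2-s_0)_+=\Pn Z_j^2-\Pn\min(Z_j^2,s_0)\lesssim d\delta\log n .
\]
Summing over cells gives $|\hat T_j-T_j|\lesssim(2d^2+2)^dd\,\delta\log n=\delta(\log n)^{1+o(1)}=o(\tau)$.

(iii) The VC bound for half-lines gives the error $O(\sqrt{L/n})$.
\end{proof}

Until the end of the proof of Theorem~\ref{forward} we work on this event, and the arguments are deterministic. Expectations refer to a new observation, with $\cC$ and the cells held fixed.

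\subsection{A closed set separates from the missing predictors}

Let $\cC$ be closed, with $|\cC|\le2q+1$ and $J=\cP\setminus\cC\ne\emptyset$. The matrix $S=\Cov(Z_J)$ has eigenvalues in $[1/M,M]$. The vectors $W=\Sigma_{\cC\cC}^{-1/2}X_\cC$ and $U=S^{-1/2}Z_J$ are independent and standard normal, and
\begin{equation}\label{split}
f=\alpha+b^TW+W^TA_1W+\ell^TU+U^TA_2U,\qquad \ell=\ell_0+BW,
\end{equation}
with $A_1,A_2$ symmetric. Here $\nabla_Uf=S^{1/2}\nabla_Jf=\ell+2A_2U$. Put
\[
\kappa^2=\E|\ell|^2=\E\big|S^{1/2}\E[\nabla_Jf\mid X_\cC]\big|^2 .
\]
Then $\Var f=|b|^2+2\|A_1\|_F^2+\kappa^2+2\|A_2\|_F^2\le M^2$.

Let $\Gamma$ have columns $\gamma^a$, $a\in\cC\cup\{0\}$, and let $\Gamma_J$ consist of its rows in $J$. Its other rows outside $\cC$ vanish. Since $\cC$ is closed, the entries of $\Gamma_J$ are at most $2\tau$ in absolute value. With $\tilde W=(1,W^T)^T$ and $G=\E[\sigma'(f)\nabla_Uf\,\tilde W^T]$, we get
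\begin{equation}\label{small}
\|G\|_F\le M\|\Gamma_J\|_F\lesssim q\tau=o(\theta^2).
\end{equation}

We also need a simple bound. If $\phi$ is an affine function of $W$ and $\|h\|_2\le3M$, then $\E[\phi^21\{|h|>12M\}]\le\sqrt3\,\E\phi^2/4$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{weight}
\E[\sigma'(h)\phi^2]\ge c_0\E\phi^2,\qquad c_0=\sigma'(12M)/2 .
\end{equation}

\begin{lem}\label{first}
$\kappa\le\|G\|_F/c_0=o(\theta^2)$.
\end{lem}

\begin{proof}
Rotate $U$ so that $A_2$ is diagonal, with entries $\lambda_i$. Fix $W$, and put $k(s)=\E[\sigma'(f+s)\mid W]$ and $m_i(s)=\E[\sigma(f+s)U_i\mid W]$. Integration by parts gives
\[
m_i(s)=\E[\sigma'(f+s)(\ell_i+2\lambda_iU_i)\mid W]=\ell_ik(s)+2\lambda_im_i'(s).
\]
So the derivative of $e^{-y}m_i(2\lambda_iy)$ is $-\ell_ie^{-y}k(2\lambda_iy)$. Since $m_i$ is bounded, integration over $y>0$ yields the exact identity
\[
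\E[\sigma(f)U_i\mid W]=\ell_i\,\E[\sigma'(f+2\lambda_i\mathcal E)\mid W],
\]
where $\mathcal E$ is an independent standard exponential variable. As $|\lambda_i|\le M/\sqrt2$, we have $\|f+2\lambda_i\mathcal E\|_2\le3M$. Multiplying by $\ell_i$, summing and using (\ref{weight}) gives $\E[\sigma(f)\ell^TU]\ge c_0\kappa^2$. On the other hand,
\[
\E[\sigma(f)\ell^TU]=\E[\sigma'(f)\ell^T\nabla_Uf]=\tr([\ell_0,B]^TG)\le\kappa\|G\|_F .\qedhere
\]
\end{proof}

\subsection{Curvature cannot cancel in every slice}

Let $\mathcal W$ be the class of $1$-Lipschitz functions from $\mathbb R$ to $[-1,1]$.

\begin{lem}\label{curv}
For every $\eta>0$ there is $c(\eta)>0$, depending only on $\eta$ and $M$, with the following property. Let $\xi\sim N(0,1)$ be independent of $(g,Q)$, where $\|g\|_2\le5M$, $Q\ge0$ and $\|Q\|_2\le\sqrt3\,\E Q<\infty$. Let $f_0=a\xi^2+a'\xi+g$ with $\eta\le|a|+|a'|\le2M$, and let $\mu\in\mathbb R$. Then some $w\in\mathcal W$ satisfies
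\[
\E\big[w(\xi)\{\sigma''(f_0)Q+\mu\sigma'(f_0)\}\big]\ge c(\eta)(\E Q+|\mu|).
\]
\end{lem}

\begin{proof}
By homogeneity assume $\E Q+|\mu|=1$. Let $\nu_0$ be the law of $g$, and let $\nu_1(dy)=\E[Q1\{g\in dy\}]$. The left side equals $\E[w(\xi)\Phi(a\xi^2+a'\xi)]$, where
\[
\Phi(s)=\int\sigma''(s+y)\,\nu_1(dy)+\mu\int\sigma'(s+y)\,\nu_0(dy).
\]
Both measures range over tight families, because $\nu_0(|y|>t)\le25M^2/t^2$ and $\nu_1(|y|>t)\le5\sqrt3M/t$.

If the lemma fails, we can pass to a limit of $(a,a',\mu,\nu_0,\nu_1)$ for which the expectation is zero for all $w\in\mathcal W$, while $\nu_1(\mathbb R)+|\mu|=1$ and $(a,a')\ne0$. Then $\Phi$ vanishes on an interval. It is analytic in the strip $|\operatorname{Im}s|<\pi/2$, where $\sigma'$ and $\sigma''$ are bounded, so it vanishes on $\mathbb R$. Hence $\mu=\int\Phi(s)\,ds=0$ and $\nu_1(\mathbb R)=1$. The function $s\mapsto\int\sigma'(s+y)\nu_1(dy)$ then has derivative zero and integral one over $\mathbb R$, which is impossible.
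\end{proof}

The compactness here concerns measures on the real line. This is why $c(\eta)$ does not depend on the number of predictors. The next lemma supplies a variable $\xi$ that the cells can resolve.

\begin{lem}\label{seed}
Assume also (A4) and $j_0\in\cC$. There are constants $\eta_0,\eta_1>0$ such that, for large $n$, some unit vector $u$ and some $\eta\in\{\eta_0,\eta_1\}$ have the following properties, with $\xi=u^TW$.
\begin{enumerate}
\item[(i)] $f=a\xi^2+a'\xi+g+\Delta$, where $(g,U)$ is independent of $\xi$, $\|g\|_2\le5M$, $\eta\le|a|+|a'|\le2M$ and $\|\Delta\|_2\le c(\eta)/2+o(1)$.
\item[(ii)] For each $w\in\mathcal W$ there is a function $\bar w$, constant on each cell, with $|\bar w|\le1$ and $\|w(\xi)-\bar w\|_2=o(1)$, uniformly in $w$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that $|b|+\|A_1\|\ge2\eta_0$ for a constant $\eta_0>0$. If $|\beta|\ge\varepsilon$, then $|b|^2+|\ell_0|^2=\beta^T\Sigma\beta\ge\varepsilon^2/M$, and $|\ell_0|\le\kappa=o(1)$. Otherwise Lemma~\ref{est}(iii) gives $|\Cov(Y,1\{X_{j_0}\le x\})|\ge\varepsilon/2$ for some $x$. Now $X_{j_0}$ is a multiple of $u_0^TW$ for a unit vector $u_0$. The Gaussian Poincar\'e inequality in that one coordinate gives
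\[
\varepsilon/2\le\|\sigma'(f)\,u_0^T\nabla_Wf\|_2\le(|b|+2\|A_1\|+\kappa)/4,
\]
which proves the claim.

(i) Let $\eta_1=\min\{\eta_0,c(\eta_0)/4\}$. If $\|A_1\|\ge\eta_1$, let $u$ be an eigenvector of $A_1$ for an eigenvalue of largest modulus, and let $\eta=\eta_1$. Otherwise $|b|\ge\eta_0$, and we let $u=b/|b|$ and $\eta=\eta_0$. Write $W=\xi u+W_\perp$ and set
\[
a=u^TA_1u,\qquad a'=b^Tu,\qquad \Delta=2\xi\,u^TA_1W_\perp+\ell^TU .
\]
By (\ref{split}), the remainder $g$ is a function of $(W_\perp,U)$. The first summand of $\Delta$ is zero in the first case, and has $L^2$ norm at most $2\eta_1\le c(\eta_0)/2$ in the second. The other summand has norm $\kappa=o(1)$. Since $\Delta$ is an orthogonal component of $f$, we have $\|g\|_2\le2M+\sqrt3|a|+|a'|\le5M$.

(ii) In both cases $u=[b,2A_1]y$ for a vector $y$ with $|y|\le1/\eta_1$. By (\ref{weight}), the eigenvalues of $H=\E[\sigma'(f)\tilde W\tilde W^T]$ are at least $c_0$. Put $\phi=\tilde W^TH^{-1}y$. Then $\phi=\sum_{i\in\cC\cup\{0\}}t_iX_i$ with $|t|\lesssim1$. By (\ref{gamma}) and the chain rule,
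\[
(\Gamma t)^TX=W^T\E[\sigma'(f)\phi\nabla_Wf]+U^TGH^{-1}y .
\]
Since $\nabla_Wf=[b,2A_1]\tilde W+B^TU$, the expectation on the right is within $O(\kappa)$ of $u$. Together with (\ref{small}), this gives $\|(\Gamma t)^TX-\xi\|_2=o(1)$.

Bessel's inequality, applied to each row, and (\ref{var}) give $\|\Gamma\|_F^2\lesssim\E|\nabla f|^2\lesssim1$. Also $\|\hat\Gamma-\Gamma\|_F\lesssim q\tau=o(1)$. The $(d+1)$st singular value of $\hat\Gamma$ is therefore $O(d^{-1/2})$. Let $v$ be the projection of $\hat\Gamma t$ on the span of the $v_l$. Then $|v|\lesssim1$ and $\|v^TX-\xi\|_2=o(1)$.

On a cell whose slices are all bounded, $v^TX$ varies by at most $|v|/\sqrt d$. The other cells have total probability at most $M/d$, by Chebyshev's inequality. It suffices to let $\bar w$ be the value of $w(v^TX)$ at one point of each cell.
\end{proof}

\subsection{Proof of Theorem~\ref{forward}}

By Lemma~\ref{est}(i), expansion adds only members of $\cP$. At most $q+1$ irrelevant predictors are ever added, so the size cap can be reached only when $\cP\subseteq\cC$. It remains to show that each round of Stage 2 that starts with $J\ne\emptyset$ adds a member of $J$.

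For $j\notin\cC$ put
\[
z_j=\E[Z_jU],\qquad \rho_j=2|A_2z_j|,\qquad \mu_j=2z_j^TA_2z_j,\qquad D_j=z_j^T\ell+2z_j^TA_2U .
\]
Note that $|z_j|^2\le M$ and $\rho_j\lesssim1$. The Gaussian vector $(Z_j,U)$ is independent of $W$. For a bounded function $\bar w$ of $W$, two integrations by parts give
\begin{equation}\label{stein}
\E[Y\bar w(Z_j^2-\E Z_j^2)]=\E\big[\bar w\{\sigma''(f)D_j^2+\mu_j\sigma'(f)\}\big].
\end{equation}
The quantity $T_j$ is the maximum of (\ref{stein}) over all $\bar w$ that are constant on cells and satisfy $|\bar w|\le1$. In particular,
\begin{equation}\label{upper}
T_j\lesssim\kappa^2+\rho_j^2+|\mu_j|\lesssim\kappa+\rho_j\qquad\text{for every }j\notin\cC .
\end{equation}

\emph{Some missing predictor has a large statistic.} Each $j\in J$ appears in a true term, so $\E(\partial_jf)^2\ge\theta^2/M$. Hence
\[
\kappa^2+4\|A_2\|_F^2=\E|\nabla_Uf|^2\ge|J|\theta^2/M^2 .
\]
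The vectors $z_j$, $j\in J$, are the columns of $S^{1/2}$, so $\sum_{j\in J}\rho_j^2\ge4\|A_2\|_F^2/M$. By Lemma~\ref{first}, some $j\in J$ has $\rho_j^2\gtrsim\theta^2$.

Apply Lemma~\ref{curv} with $f_0=f-\Delta$ from Lemma~\ref{seed}, $Q=(2z_j^TA_2U)^2$ and $\mu=\mu_j$. Here $\E Q=\rho_j^2$ and $\|Q\|_2=\sqrt3\rho_j^2$. Let $w$ be the resulting function and $\bar w$ its approximation from Lemma~\ref{seed}(ii). On the right of (\ref{stein}), replace in turn $D_j^2$ by $Q$, $\bar w$ by $w(\xi)$, and $f$ by $f_0$. The three errors are at most $O(\kappa)$, $\|w(\xi)-\bar w\|_2(\rho_j^2+|\mu_j|)$ and $\|\Delta\|_2(\rho_j^2+|\mu_j|)$. Thus
\[
T_j\ge\{c(\eta)/2-o(1)\}(\rho_j^2+|\mu_j|)-O(\kappa)\gtrsim\theta^2 .
\]

\emph{The chosen predictor leads to a missing one.} Let $k$ maximize $\hat T_k$; it need not be relevant. By Lemma~\ref{est}(ii), $T_k\gtrsim\theta^2$, and then $\rho_k\gtrsim\theta^2$ by (\ref{upper}). Suppose that the round adds no member of $J$. Then $\cC'=\cC\cup\{k\}$ is closed and misses the same set $J$. Lemma~\ref{first}, applied to $\cC'$, gives $\|\E[\nabla_Jf\mid X_{\cC'}]\|_2=o(\theta^2)$. However,
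\[
S^{1/2}\E[\nabla_Jf\mid X_{\cC'}]=\ell+2A_2z_k\,Z_k/\E Z_k^2 .
\]
The two summands are orthogonal, so the $L^2$ norm is at least $\rho_k/\sqrt M\gtrsim\theta^2$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{main}}

We start with a likelihood bound that holds for any design, by the bracketing method of \citet{WS}. For a log-odds function $h$, let $p_h(y\mid x)$ be the conditional probability and $l_n(h)$ the log-likelihood. Put $H_i(h)=1-\sum_y\{p_h(y\mid x_i)p_f(y\mid x_i)\}^{1/2}$.

Condition on the $x_i$ and fix $\cS$. Group the functions $h$ of model $\cS$ according to which of the inequalities $h(x_i)\le\sigma^{-1}(k/n^2)$ hold, for $i\le n$ and $0<k<n^2$. By Sauer's lemma there are at most $(n^3+1)^{|\cS|+2}$ groups. If $h'$ represents the group of $h$, then $|\sqrt{p_h}-\sqrt{p_{h'}}|\le1/n$ at every $x_i$. Therefore $\sum_i|H_i(h)-H_i(h')|\le\sqrt2$. Also,
\[
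\E\prod_i\frac{\sqrt{p_{h'}(y_i\mid x_i)}+1/n}{\sqrt{p_f(y_i\mid x_i)}}\le\exp\Big\{\sqrt2-\sum_iH_i(h')\Big\}.
\]
It follows that $\sup_h\exp[\{l_n(h)-l_n(f)\}/2+\sum_iH_i(h)]$ has expectation at most $e^3(n^3+1)^{|\cS|+2}$. There are at most $(2p^2)^s$ models with $s$ terms. By Markov's inequality, for an absolute constant $K$ and with probability tending to one,
\begin{equation}\label{lik}
l_n(h)-l_n(f)\le-2\sum_iH_i(h)+K(|\cS|+1)L\quad\text{for all $\cS$ and all $h$ in model $\cS$.}
\end{equation}

(a) Suppose that $|\cS|\le(2q+2)^2$ and that $\cS$ omits $k\ge1$ true terms. Put $t=\sqrt k\,\theta/(2M)$. By (\ref{var}), $\|h-f\|_2\ge2t$ and $t\le M/2$. Gaussian hypercontractivity gives $\|h-f\|_4\le3\|h-f\|_2$. By the Paley--Zygmund and Chebyshev inequalities, the event
\[
\{|h-f|\ge t,\ |f|\le17M\}
\]
has probability at least $1/144-1/289$. For each $\cS$, these events lie in a class of VC dimension $O(q^2)$. Their frequencies therefore converge at the rate $\sqrt{q^2L/n}\to0$, uniformly over all such $\cS$. An observation in the event has $H_i(h)\gtrsim t^2$. Since $q^2L=o(n\theta^2)$, (\ref{lik}) gives, for a constant $c>0$,
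\begin{equation}\label{under}
\hat l_n(\cS)\le l_n(f)-ckn\theta^2 .
\end{equation}

Every $\cS\supseteq\cA$ has $\hat l_n(\cS)\ge l_n(f)$. By Theorem~\ref{forward} the path from $\hat\cC$ starts at such a set. By (\ref{under}) it deletes every false term before any true one, so it visits $\cA$.

If $|\cS|\le|\cA|$ and $\cS\ne\cA$, then $\cS$ omits $k\ge1$ true terms, and $\EBIC(\cS)-\EBIC(\cA)\ge2ckn\theta^2-\lambda k>0$. If $|\cS|>|\cA|$, then (\ref{lik}) gives
\[
\EBIC(\cS)-\EBIC(\cA)\ge(|\cS|-|\cA|)\{\lambda-2K(|\cA|+2)L\}>0,
\]
because $|\cA|\le2q^2$. Hence $\hat\cS=\cA$, whichever other sets are visited.

(b) Here $\E f^2$ is bounded. For polynomials with a bounded number of terms, (C4) replaces the first inequality in (\ref{var}), and (C3) with (C4) bounds the ratio of the $L^4$ and $L^2$ norms. Thus (\ref{under}) holds for models of any bounded size, with $\theta$ fixed. By Theorem 3 of \citet{LL}, the second path starts from a model of bounded size containing $\cA$, and so it visits $\cA$. The final comparison uses (\ref{under}) only for $|\cS|\le|\cA|$, and is unchanged. \qed

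\subsection{Proofs of Theorem~\ref{exc} and Corollary~\ref{cor}}

Write $X=\Sigma^{1/2}W$ and regard $f$ as a function of the standard normal vector $W$. Put $b=\Sigma^{1/2}\beta$ and $B=\Sigma^{1/2}A\Sigma^{1/2}$. The unit vectors $u_j=\Sigma^{1/2}e_j/\Sigma_{jj}^{1/2}$ form a basis, and (\ref{odd}) reads $\tr B^k=0$ and $u_j^TB^ku_j=0$. When $b=0$, a Gaussian integral gives, for a unit vector $u$ and real $t,\omega$,
\begin{equation}\label{cf}
\E e^{i\omega f(W+tu)}=\E\big[e^{i\omega f(W)}e^{tu^TW-t^2/2}\big]=e^{i\alpha\omega}D(\omega)e^{-t^2\psi(\omega)},
\end{equation}
where
\[
D(\omega)=\det(I-2i\omega B)^{-1/2},\qquad\psi(\omega)=\tfrac12\{1-u^T(I-2i\omega B)^{-1}u\}.
\]

\emph{Sufficiency.} Under the stated conditions (\ref{cf}) is even in $\omega$ for $u=u_j$. Hence $(f,X_j)$ and $(-f,X_j)$ have the same law, and $\Pr(Y=1\mid X_j)=1/2$.

\emph{Necessity.} Independence implies $\E\sigma(f(W+tu))=\E Y\in(0,1)$ for all $t$ and each $u=u_j$. We have
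\[
f(W+tu)=t^2u^TBu+t(b^Tu+2u^TBW)+f(W).
\]
Letting $t\to\pm\infty$ shows that $u^TBu=0$. If $Bu=0$, it also shows that $b^Tu=0$. If $Bu\ne0$, the coefficient of $t$ must be positive with probability $\E Y$ and negative with probability $\E Y$, so $b^Tu=0$ and $\E Y=1/2$. Thus $b=0$. As $f$ is nonconstant, $Bu_j\ne0$ for some $j$. Fix any such $u=u_j$; for the other indices the diagonal condition is trivial.

Now use $\sigma(x)-\frac12=\int_0^\infty\sin(\omega x)/\sinh(\pi\omega)\,d\omega$ together with (\ref{cf}), and differentiate in $y=t^2$. This gives
\begin{equation}\label{lap}
\int_{\mathbb R}F(\omega)e^{-y\psi(\omega)}d\omega=0\quad(y>0),\qquad F(\omega)=\frac{\psi(\omega)e^{i\alpha\omega}D(\omega)}{\sinh\pi\omega}.
\end{equation}
By the spectral decomposition of $B$, the function $\operatorname{Re}\psi$ is strictly increasing in $|\omega|$. As $y\to\infty$, the part of the integral outside any neighborhood of zero is therefore exponentially small.

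Near zero, $\psi(\omega)=2|Bu|^2\omega^2+O(\omega^3)$. So $\psi=z^2$ for a holomorphic coordinate $z=z(\omega)$ with $z'(0)>0$. Change variables to $z$ and move the resulting arc to a real segment. The connecting pieces lie where $\operatorname{Re}z^2$ is bounded away from zero, and contribute an exponentially small amount. By Watson's lemma, (\ref{lap}) has the asymptotic expansion $\sum_kh_{2k}\Gamma(k+\frac12)y^{-k-1/2}$, where $h_k$ are the Taylor coefficients of $F(\omega(z))\omega'(z)$ and $\Gamma$ is the gamma function. Hence $F(\omega(z))\omega'(z)$ is odd.

Let $\iota$ be the local involution of $\omega$ that corresponds to $z\mapsto-z$. Then $\iota(0)=0$, $\iota'(0)=-1$, $\psi(\iota)=\psi(\omega)$ and $F(\iota)\iota'=F(\omega)$. Since $\psi$ is rational and nonconstant, $\iota$ is algebraic. The last equation becomes
\begin{equation}\label{exp}
D(\iota)\iota'\big(e^{i\alpha\iota+\pi\omega}-e^{i\alpha\iota-\pi\omega}\big)=D(\omega)\big(e^{i\alpha\omega+\pi\iota}-e^{i\alpha\omega-\pi\iota}\big).
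\end{equation}

Exponentials of algebraic functions with nonconstant pairwise differences are linearly independent over the algebraic functions. To see this, take a shortest relation, divide it by one of its terms and differentiate. Minimality forces $e^{E}$ to be algebraic for some nonconstant algebraic $E$. Inverting $E$ locally would make the exponential function algebraic, which it is not.

Consequently the first exponent in (\ref{exp}) differs by a constant from one of the other three. Their derivatives at zero are, in order, $\pi-i\alpha$, $-\pi-i\alpha$, $-\pi+i\alpha$ and $\pi+i\alpha$. Only the fourth can match the first. This forces $\alpha=0$ and then $\iota(\omega)=-\omega$. So $\psi$ is even, and (\ref{exp}) shows that $D$ is even. Expanding $\psi$ and $\log D$ at zero gives (\ref{odd}). \qed

For Corollary~\ref{cor}, the parameters restricted to $\cP$ lie in a compact set on which $f$ is nonconstant and the conditions of Theorem~\ref{exc} fail. On this set, $\max_{j\in\cP}\sup_x|\Cov(Y,1\{X_j\le x\})|$ is continuous and positive. Hence (A4) holds, and Theorem~\ref{main} applies. \qed

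\subsection{Proof of Theorem~\ref{lower}}

We use the usual orthogonality argument; for independent predictors, part (b) is essentially a case of Theorem 5.1 of \citet{JMS}. In both parts a query is answered by its mean under a reference law whenever the tolerance permits. Fix the internal randomness of the algorithm, and consider the $R$ queries and the output produced by reference answers alone. The actual run coincides with this one unless one of these queries has a true mean outside the tolerance.

(a) The reference law has $f=X_1$. Put $\chi(x)=\psi(x,1)-\psi(x,0)$, so that $|\chi|\le2$. Since $|\sigma''|\le1/10$, the true and reference means of $\psi$ differ by at most $\theta|a_{ij}|+\theta^2/10$, where $a_{ij}=\E[\sigma'(X_1)\chi(X)X_iX_j]$. Bessel's inequality gives $\sum_{i<j}a_{ij}^2\le1/4$. So each query exceeds the tolerance for at most $1/(3\theta^2)$ pairs. The reference output accounts for at most one more pair.

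(b) Under the reference law, with expectation $\E_0$, the predictors and $V$ are all independent. Let $h(Z,V)$ be the given density, and define
\[
\Pi F=\sum_i\E_0[F\mid Z_i,V]-(r-1)\E_0[F\mid V].
\]
This is the orthogonal projection on the components of order at most one in the Hoeffding decomposition given $V$. The independence assumption gives $\Pi h=1$, and $I-\Pi$ has norm at most $2r$ on $L^1$.

Let $t$ be the tolerance. Choose $\Lambda$ with $2r\E_0[h1\{h>\Lambda\}]\le t/2$, and put $g=(I-\Pi)(h1\{h\le\Lambda\})$. Then $\|h-1-g\|_1\le t/2$ and $\|g\|_2^2\le\Lambda$, and $g$ has only components of order at least two.

Let $\mathcal I$ be the random set of positions, and let $\psi_S$ be the Hoeffding components of a query. The true and reference means differ by at most $t/2+|\E_0[\psi\,g(X_{\mathcal I},V)]|$, and
\[
\big(\E_0[\psi\,g(X_{\mathcal I},V)]\big)^2\le\Lambda\sum_{S\subseteq\mathcal I,\ |S|\ge2}\|\psi_S\|_2^2 .
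\]
A set $S$ with $|S|\ge2$ is contained in $\mathcal I$ with probability at most $N^{-2}$, so the right side has mean at most $\Lambda/N^2$. Each query therefore exceeds the tolerance with probability at most $4\Lambda/(t^2N^2)$. The reference output contains the position of $Z_1$ with probability at most $k/N$. \qed

\end{document}
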